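\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Unimodality of the Riff-Shuffle Distribution Follows from a Three-Term Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof, without calculus, of Gerhold's theorem that the riff-shuffle
distribution is unimodal, with one mode or two adjacent modes. We also shorten the proof
that it need not be log-concave.
\end{abstract}

\vskip 1cm

Let $m\geq1$ be an integer, $0<p<1$, and $q=1-p$. The riff-shuffle distribution
has the probabilities
\begin{equation}\label{eq:def}
  f_k = c_k h_k, \qquad c_k=\binom{m+k-1}{k}, \qquad h_k = p^m q^k + q^m p^k,
\end{equation}
for $k=0,\dots,m-1$. Suppose that two decks of $m$ cards are merged, each card being drawn from the first
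deck with probability $p$ and from the second with probability $q$. Then $f_k$ is the chance that,
at the moment one deck runs out, the other has lost exactly $k$ cards.
The distribution was introduced by Uppuluri and Blot~\cite{UpBl70}, and it also appears under the name
minimum negative binomial distribution~\cite{ZhBuZe00}.
Gerhold~\cite{Ge07} showed that it is unimodal. His proof, the only earlier one we know of, treats $p=\tfrac12$ separately.
For other $p$, it extends $h_k/h_{k+1}$ to a function of a real variable and computes the second derivative
of this function to establish concavity. The proof below uses a recurrence in which $p$ and $q$ occur only
through their product. It covers all $p$ at once, and in place of concavity it needs only the fact that
$k+m(m-1)/k$ decreases for $1\leq k\leq m-1$.

A positive sequence is log-concave if the ratios of successive terms, here $f_{k+1}/f_k$, never increase.
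This would imply unimodality, so we first record why that shortcut is not available. Apart from the explicit bound on $m$,
the following statement is from~\cite{Ge07}. The argument there tests $f_{m-2},f_{m-1},f_m$; we move one step to the left,
so that all three indices lie in the support.

\begin{proposition}
  The sequence $f_0,\dots,f_{m-1}$ is log-concave if $p=\tfrac12$. It fails to be log-concave if
  $p\neq\tfrac12$ and
  \[
    m > 2+\frac{(p^2+q^2)^2}{2pq(p-q)^2}.
  \]
\end{proposition}
\begin{proof}
  We have $c_{k+1}/c_k=(m+k)/(k+1)$. If $p=\tfrac12$, then
  $f_{k+1}/f_k=\tfrac12\bigl(1+\tfrac{m-1}{k+1}\bigr)$, which does not increase with $k$.
  For any $p$ and $m\geq3$, the identity $h_{m-j}=(pq)^{m-j}(p^j+q^j)$ gives
  \begin{align*}
    \frac{f_{m-3}f_{m-1}}{f_{m-2}^2}
      &= \frac{2m-4}{2m-3}\cdot\frac{(p^3+q^3)(p+q)}{(p^2+q^2)^2} \\
      &= \left(1+\frac{1}{2m-4}\right)^{-1}\left(1+\frac{pq(p-q)^2}{(p^2+q^2)^2}\right).
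  \end{align*}
  This exceeds $1$ when $p\neq\tfrac12$ and $m$ satisfies the stated bound.
\end{proof}

The proof of unimodality is independent of this proposition. As in~\cite{Ge07}, we inspect the right end of the sequence
and show that a descent, once begun, continues. Our tool is the classical argument behind the discrete maximum
principle~\cite{Ci70}, namely evaluating a recurrence at a local extremum. Three-term recurrences are also a standard
way to study log-concavity and log-convexity~\cite{DoVe08,LiWa07}. No result from these papers is needed.

\begin{proposition}
  For every $m\geq1$ and $0<p<1$, the sequence $f_0,\dots,f_{m-1}$ is unimodal. It takes its largest value
  at one index or at two adjacent indices, increases strictly before, and decreases strictly after.
\end{proposition}
\begin{proof}
  Use~\eqref{eq:def} to define an auxiliary term $f_m$ as well. Since $pq\leq\tfrac14$, the extended sequence
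  ends with a descent:
  \begin{equation}\label{eq:end}
    f_m/f_{m-1}=(4-2/m)\,pq<1.
  \end{equation}
  Both $p$ and $q$ solve $x=pq+x^2$, so $h_k=pq\,h_{k-1}+h_{k+1}$. Multiplying by $c_k$ yields
  \begin{equation}\label{eq:rec}
    f_k=\frac{pq(m+k-1)}{k}\,f_{k-1}+\frac{k+1}{m+k}\,f_{k+1}, \qquad 1\leq k\leq m-1.
  \end{equation}
  Let $w_k$ be the sum of the two positive coefficients on the right. Then
  \begin{equation}\label{eq:sum}
    (m+k)(w_k-1)=pq\left(k+\frac{m(m-1)}{k}+2m-1\right)-(m-1).
  \end{equation}
  This expression decreases on $1\leq k\leq m-1$, because its increments
  $pq\bigl(1-\tfrac{m(m-1)}{k(k+1)}\bigr)$ are negative for $k\leq m-2$.

  Suppose that $f_{k-1}\geq f_k\leq f_{k+1}$ for some $1\leq k\leq m-2$. By~\eqref{eq:end}, there is a first
  index $l$ with $k<l\leq m-1$ and $f_l>f_{l+1}$, and it satisfies $f_{l-1}\leq f_l$. Now~\eqref{eq:rec} gives
  $f_k\geq w_kf_k$ and $f_l<w_lf_l$. Thus $w_k\leq1<w_l$, which is impossible since~\eqref{eq:sum} decreases.
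  Hence $f_{k-1}\geq f_k$ implies $f_k>f_{k+1}$. After the first step that is not a strict increase,
  every further step is therefore a strict decrease.
\end{proof}

\end{document}
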